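# The Oracle Property of Graph-guided Bayesian Shrinkage below the Unstructured Selection Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known graph on the covariates should help to find weak effects that are linked to strong ones. The existing oracle theorem for the graph-guided shrinkage estimator EMSHS of Chang, Kundu and Long shows no such benefit. We prove that their EM algorithm, with a new calibration of the prior, has the oracle property in regimes where every method that ignores the graph fails. For independent Gaussian covariates and $q$ important variables, each connected component of the support needs only one coefficient of order $\sqrt{\log p/n}$. The others may be of order $\sqrt{\log(qL)/n}$, where $L$ is the maximum degree, and $q\log p$ may be much larger than $n$. The algorithm reaches these levels unchanged if no unimportant variable has two important neighbours, and with a simple floor on the penalties otherwise. We show that both levels are optimal, including their constants. The oracle theorem also covers fixed and correlated designs, unknown error variance and misspecified graphs.

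**Keywords:** EM algorithm; exact support recovery; graph-structured sparsity; minimum signal strength; oracle property.

## 1. Introduction

A genomic study typically measures far more genes than subjects, and pathway databases record which of these genes interact. One reason to use such a graph is that a gene with a modest effect may be found through its link to a gene with a large effect. We ask how small the modest effects can be if all $q$ important variables are to be identified among $p$ candidates from $n$ observations.

Graphs have been brought into regression through penalties (Li and Li, 2008) and through Markov random field priors (Li and Zhang, 2010). Chang, Kundu and Long (2016), henceforth CKL, smooth the shrinkage parameters of Laplace priors over the graph and fit the model by an EM algorithm. They call the estimator EMSHS, and Hu et al. (2026) extend its prior. Theorem 2 of CKL gives an oracle property for diverging $p$. Its assumptions include $q^2\log p=o(n)$, coefficients of order at least $q^{-1/2}$, and correlations of order $n^{-1/2}$ between important and unimportant variables. None of these is relaxed by an informative graph.

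Much more is known without a graph. Concave penalties have the oracle property for coefficients of order $\sqrt{\log p/n}$ (Zhang, 2010; Loh and Wainwright, 2017; see also Fan et al., 2014). In the Gaussian sequence model, exact recovery needs $\sqrt{2\log p}+\sqrt{2\log q}$ standard errors (Butucea et al., 2018; Gao and Stoev, 2020), and Ndaoud and Tsybakov (2020) treat Gaussian designs. Structure can lower this barrier. Rognon-Vael et al. (2025) show this for a fixed number of externally given blocks of variables. Liu et al. (2025) obtain an oracle property for sparsity within disjoint groups, under signal conditions that are optimal up to constants. These two papers are the closest to ours. For supports with few connected components, Huang et al. (2011) and Hegde et al. (2015) reduce the sample size needed for estimation in Euclidean norm. We know of no oracle theorem for general graphs that identifies the exact gain in signal strength.

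We prove such a theorem for the point that the EMSHS algorithm computes. Its conditions on the design and the coefficients are implied by those of CKL. For independent covariates, one coefficient in each of the $g$ components of the support needs $\sqrt{2\log p}+\sqrt{2\log g}$ standard errors. The others need only $\sqrt{2\log m}+\sqrt{2\log q}$, where $m$ bounds the number of neighbours of the support. A lower bound matches both expressions. We also give an example in which the EM limit has the oracle property and the global posterior mode lacks it for every choice of hyperparameters.

Section 2 describes the model and the calibration, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Methodology

### 2.1 Model Specification

Let $\mathcal G=\langle V,E\rangle$ be a graph on $V=\{1,\dots,p\}$ with degrees at most $L\ge1$, and write $j\sim k$ for adjacent vertices. In the model of CKL,
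$$y=X\beta+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\qquad \sigma^2\sim\mathcal{IG}(a_\sigma,b_\sigma),$$
and $\beta_j$ has a Laplace prior with rate $e^{\alpha_j}/\sigma$. The vector $\alpha$ is $\mathcal N(\mu\mathbf 1,\nu\Omega^{-1})$, where $\Omega$ is the identity plus the Laplacian of $\mathcal G$ with edge weights $\omega_{jk}>0$. The weights have density proportional to $|\Omega|^{-1/2}\prod_E\omega_{jk}^{a_\omega-1}e^{-b_\omega\omega_{jk}}$.

Put $\bar n=n+p+2a_\sigma+2$ and $u_j=\mu+\nu-\alpha_j$. With the weights integrated out, the negative log posterior density is, up to a constant,
$$\Psi=\bar n\log\sigma+\frac{\|y-X\beta\|^2+2b_\sigma}{2\sigma^2}+\sum_j\Big(\frac{e^{\mu+\nu-u_j}|\beta_j|}{\sigma}+\frac{u_j^2}{2\nu}\Big)+a_\omega\sum_E\log\Big(1+\frac{(u_j-u_k)^2}{2\nu b_\omega}\Big).\tag{1}$$

We set the hyperparameters through two thresholds $\Lambda>\lambda>0$ and a large number $K$. With $h=\log(\Lambda/\lambda)$, let
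$$\nu=\frac{ne^K}{\bar n\Lambda},\qquad \mu=\log(\Lambda\sqrt{\bar n})-\nu,\qquad b_\omega=\frac{K^3}{2\nu},\qquad a_\omega=\frac{hb_\omega}{K}.\tag{2}$$

### 2.2 EM Algorithm

Write $Z=X/\sqrt n$, with columns $z_j$, and let $\theta=\sqrt n\,\beta$ and $s=\sigma\sqrt{\bar n/n}$. Under (2), iteration $t$ of the algorithm of CKL, with exact M-steps, takes the following form.

*E-step.* For $j\sim k$,
$$\omega^{(t)}_{jk}=\frac{h/K}{1+(u_j^{(t-1)}-u_k^{(t-1)})^2/K^3}.\tag{3}$$

*M-step for $\beta$.*
$$\theta^{(t)}=\arg\min_\theta\ \tfrac12\|y-Z\theta\|^2+\sum_j\xi_j^{(t)}|\theta_j|,\qquad \xi_j^{(t)}=s_{t-1}\Lambda e^{-u_j^{(t-1)}}.\tag{4}$$

*M-step for $\sigma$.* The value $s_t$ is the positive root of
$$ns_t^2=\|y-Z\theta^{(t)}\|^2+2b_\sigma+s_t\Lambda\sum_je^{-u_j^{(t-1)}}|\theta_j^{(t)}|.\tag{5}$$

*M-step for $\alpha$.* The vector $u^{(t)}$ solves
$$u_j+\sum_{k\sim j}\omega^{(t)}_{jk}(u_j-u_k)=e^{K-u_j}|\theta_j^{(t)}|/s_t,\qquad j\in V.\tag{6}$$
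These are the stationarity equations of a strongly convex function, so the solution is unique. As for any EM algorithm, an iteration cannot increase $\Psi$.

We start from $\theta^{(0)}=0$ and $ns_0^2=\|y\|^2+2b_\sigma$, as CKL do, and take $u^{(0)}=0$, which solves (6) at $\theta=0$. We call this the *plain* algorithm. The *floored* algorithm makes one change: whenever $\theta_j^{(t-1)}=0$, the penalty $\xi_j^{(t)}$ in (4) is replaced by $\max(\xi_j^{(t)},s_{t-1}\lambda)$.

### 2.3 Role of the Shrinkage Parameters

For large $K$, a selected variable has $u_j\approx K$ and is almost unpenalized. Each of its edges has weight about $h/K$ and so adds about $h$ to $u_k$ at the other end. An unselected variable with $N$ selected neighbours therefore faces the threshold $\Lambda e^{-hN}$, which is $\Lambda$ for $N=0$ and $\lambda$ for $N=1$. The floor stops it from falling further. Lemma 1 gives the precise bounds.

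The selected set can thus spread along the graph from its strongest members. The use of a high threshold to start and a low one to continue goes back to hysteresis thresholding in edge detection (Canny, 1986).

## 3. Theoretical Properties

Let $y=X\beta_0+\epsilon$, where $\epsilon\sim\mathcal N(0,\sigma_0^2I_n)$ is independent of $X$ and $\sigma_0>0$ is fixed and unknown. The dimension, graph, coefficients and tuning parameters may depend on $n$. Let $S$ be the support of $\beta_0$, with $q=|S|\ge1$. Let $\widehat\Sigma=Z_S'Z_S$, and let $\beta^o$ be the least squares estimator on $S$, extended by zeros.

We consider two designs. In a *fixed design*, $X$ is deterministic and $\Sigma=X'X/n$. In a *Gaussian design*, the rows of $X$ are independent $\mathcal N(0,\Sigma)$. In both, $\Sigma$ has unit diagonal. Put $\Theta=\Sigma_{SS}^{-1}$ and
$$\delta_k=\|\Theta\Sigma_{Sk}\|_1\quad(k\notin S),\qquad \pi_j=\sum_{l\in S\setminus\{j\}}|\Theta_{jl}|\,1(\Theta_{jl}\beta_{0j}\beta_{0l}>0)\quad(j\in S).$$
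For $k\notin S$, let $N_k$ be the number of its neighbours in $S$, and let $\partial S=\{k\notin S:N_k\ge1\}$.

### 3.1 Oracle Property for Diverging $p$

Choose any forest in $\mathcal G$ with vertex set $S$, and a root in each of its trees. Let $g$ be the number of roots and $\Delta$ the maximum degree of the forest. The forest may have no edges, and the algorithm does not know it. Choose also a number $m$ with $|\partial S|\le m\le p$. Each variable is assigned a threshold $\ell_j$ and a count $m_j$:

| Variable $j$ | $\ell_j$ | $m_j$ |
|---|---|---|
| root | $\Lambda$ | $g$ |
| in $S$, not a root | $\lambda$ | $q$ |
| in $\partial S$ | $\Lambda e^{-hN_j}$ (plain), $\lambda$ (floored) | $m$ |
| any other | $\Lambda$ | $p$ |

The following conditions involve constants $0<\tau_1\le1\le\tau_2$ and $0<\eta\le1$.

**(C1)** The eigenvalues of $\Sigma_{SS}$ lie in $[\tau_1,\tau_2]$, $\|\beta_0\|=O(1)$ and $b_\sigma=o(n)$.

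**(C2)** $m\to\infty$, $\Lambda\ge\sqrt{2\log p}$, $\lambda\ge\sqrt{2\log m}$ and $K/(hL+\log n)^2\to\infty$.

**(C3)** $\ell_k\ge(1+\eta)(\delta_k\Lambda+\sqrt{2\log m_k})$ for all $k\notin S$.

**(C4)** One of the following holds.

- (i) For all $j\in S$,
$$\sqrt n\,|\beta_{0j}|/\sigma_0\ge(1+\eta)\big(\Theta_{jj}\ell_j+3\pi_j\Lambda+\sqrt{2\Theta_{jj}\log m_j}\big).$$
- (ii) Every $j\in S$ is a root and satisfies $\sqrt n\,|\beta_{0j}|/\sigma_0\ge(1+\eta)\big(\Lambda/\tau_1+\sqrt{2\tau_1^{-1}\log q}\big)$.

**(C5)** $r_n=\sum_{j\in S}\min(\beta_{0j}^2/\sigma_0^2,\Lambda^2/n)\to0$. For a Gaussian design, also $r_n(\Delta+\log n)=o(\log m)$.

Condition (C3) is of the irrepresentable type (Zhao and Yu, 2006). It allows arbitrary correlation among the unimportant variables. In (C4), $\pi_j$ counts only pairs whose partial correlation has the sign opposite to $\beta_{0j}\beta_{0l}$. It vanishes when the effects are positive and the partial correlations among the important variables are nonnegative. In (C5), a weak coefficient is charged only its squared size. With $g$ strong coefficients and the rest near the bound in (C4), $nr_n$ can be of order $g\log p+q\log(qm)$, far below $q\log p$.

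**Theorem 1.** *Assume (C1)–(C5) for the plain or the floored algorithm. With probability tending to one, every iterate is uniquely defined and supported in $S$, and the iterates converge to a fixed point $(\widehat\beta,\widehat\sigma,\widehat\alpha)$. Moreover:*

*(a) There is a deterministic $T_n=O(nr_n/\lambda^2)=o(n)$ such that, with probability tending to one,*
$$\operatorname{sign}\beta^{(t)}=\operatorname{sign}\beta_0\quad\text{and}\quad\sqrt n\,\|\beta^{(t)}-\beta^o\|\le\sigma_0e^{-K/3}\quad\text{for all }t\ge T_n,$$
*and the same holds for $\widehat\beta$.*

*(b) $\bar n\widehat\sigma^2/n\to_p\sigma_0^2$, and for any nonzero vectors $\gamma_n\in\mathbb R^q$,*
$$\sqrt n\,(\gamma_n'\widehat\Sigma^{-1}\gamma_n)^{-1/2}\,\gamma_n'(\widehat\beta_S-\beta_{0S})\to_d\mathcal N(0,\sigma_0^2).$$

*(c) With probability tending to one, no other fixed point has its support inside $S$, and the limit of the plain algorithm is a local posterior mode.*

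**Remark 1.** When $p\to\infty$, conditions (B1)–(B5) of CKL on the design and the coefficients imply ours, for the plain algorithm on any graph. Condition on $X$ and make every important variable a root. Take $m=p$, $\Lambda=3\sqrt{\log p}$ and $h=1/(3L)$, so that $\ell_k>2\sqrt{\log p}$. Their conditions give $\delta_k=O(\sqrt{q/n})$, $q\log p=o(n)$ and $\sqrt n\min_S|\beta_{0j}|\gg\sqrt{\log p}$, and (C3), (C4)(ii) and (C5) follow. The converse fails. In particular, their (B4) requires any $n$ of the centred columns to be linearly independent, which forces $p<n$.

**Remark 2.** Take a Gaussian design with $\Sigma=I$ and $p>nL$. Run the floored algorithm with $m=nL$, $\Lambda=(1+\eta)\sqrt{2\log p}$ and $\lambda=(1+\eta)\sqrt{2\log m}$. This tuning uses nothing about $\beta_0$ or $\sigma_0$, and the bound on the non-root coefficients is free of $p$. If the graph is unrelated to $S$ and $q\log p=o(n)$, the forest without edges shows that $(1+\eta)^2(\sqrt{2\log p}+\sqrt{2\log q})$ standard errors suffice. So a misspecified graph costs nothing to first order.

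**Remark 3.** Let $\Sigma=I$. If all $N_k\le1$, the two algorithms have the same guarantee. If all $N_k\le N$, the plain algorithm allows $\lambda\asymp\sqrt{\log p}\,(\log m/\log p)^{1/(2N)}$. On a graph of bounded degree this is still $o(\sqrt{\log p})$ whenever $\log m=o(\log p)$.

### 3.2 Optimality of the Signal Conditions

In this subsection the design is Gaussian, $\Sigma=I$ and $\sigma_0=1$. Let $1\le g\le q\le p/2$, with $q\ge2$, now denote upper bounds. Call a nonempty vertex set *admissible* if it has at most $q$ elements and at most $g$ connected components in $\mathcal G$. Let $m^*\le qL$ be the maximum of $|\partial S|$ over admissible $S$.

For $a\ge b>0$ and a sequence $\bar r_n$, let $\mathcal B(a,b)$ consist of the vectors $\beta$ such that:

- the support is admissible, $\|\beta\|\le1$ and $\sum_j\min(\beta_j^2,n^{-1}\log p)\le\bar r_n$;
- every nonzero coefficient has $\sqrt n|\beta_j|\ge b$;
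- every component of the support contains a $j$ with $\sqrt n|\beta_j|\ge a$.

Define
$$a^*=\sqrt{2\log p}+\sqrt{2\log g},\qquad b^*=\sqrt{2\log m^*}+\sqrt{2\log q}.$$

**Theorem 2.** *Fix $0<\eta<1$ and consider any sequence of graphs with $q\le m^*\to\infty$. Suppose that $\log p=o(n)$, that $(ga^2+qb^2)/n\le\bar r_n\to0$, and that $\bar r_n\{\min(q,L)+\log n\}=o(\log m^*)$.*

*(a) Let $a\ge(1+\eta)a^*$ and $b\ge(1+\eta)b^*$. Take $\Lambda=(1+\eta/3)\sqrt{2\log p}$, $\lambda=(1+\eta/3)\sqrt{2\log m^*}$, $b_\sigma=o(n)$ and $K$ as in (C2). Then the floored algorithm satisfies the conclusions of Theorem 1 along every sequence $\beta_0\in\mathcal B(a,b)$. So does the plain algorithm along every such sequence with all $N_k\le1$.*

*(b) If $a\le(1-\eta)a^*$ or $b\le(1-\eta)b^*$, then every selector $\widehat S=\widehat S(y,X,\mathcal G)$ satisfies*
$$\inf_{\beta_0\in\mathcal B(a,b)}P(\widehat S=S)\to0.$$

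The condition $m^*\ge q$ holds, for example, on sufficiently large square lattices and binary trees. If also $\log L=o(\log q)$, then $b^*\sim2\sqrt{2\log q}$, however large $p$ is.

### 3.3 The EM Limit and the Global Mode

CKL define EMSHS as the posterior maximizer and state that it is asymptotically unique under their calibration. Theorem 1 concerns the EM limit, and its uniqueness statement is narrower. The next result shows that this change cannot be avoided at the signal levels we consider.

**Proposition 1.** *Take a Gaussian design with $\Sigma=I$, $\sigma_0=1$, $q=\lfloor n^{0.9}\rfloor$ and $p=\lceil e^q\rceil$. Let $\mathcal G$ consist of a tree with degrees at most $L=3$ and at least $p/2$ isolated vertices. Let $S$ be a subtree with $q$ vertices. Let one coefficient on $S$ equal $2\sqrt{\log p/n}$ and the others equal $3\sqrt{\log q/n}$.*

*(a) The plain algorithm with $\Lambda=1.5\sqrt{\log p}$, $\lambda=1.5\sqrt{\log q}$, $K=\log^3n$ and $a_\sigma=b_\sigma=1$ satisfies the conclusions of Theorem 1.*

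*(b) Any selector $\widehat S(y,X)$ that is equivariant under permutations of the predictors has $P(\widehat S=S)\to0$.*

*(c) For no choice of $(\mu,\nu,a_\omega,b_\omega,a_\sigma,b_\sigma)$ is a global minimizer of (1) both selection consistent and asymptotically normal in the sense of Theorem 1(b).*

In this example $q\log p\sim n^{1.8}$. Part (b) covers the lasso, the adaptive lasso, SCAD, MCP and best subset selection, with any tuning rule that treats the predictors symmetrically.

## 4. Discussion

Under calibration (2), EMSHS pays for a search over all $p$ variables once per component of the support. The remaining variables are found at a cost set by the size of the support and its neighbourhood. For independent Gaussian covariates, neither cost can be lowered.

The results have limits. Concave penalties need no condition like (C3) when all effects are strong. In Theorem 1, a gain of unbounded order requires $\delta_k\to0$ on $\partial S$ and $\pi_j\to0$ for the weak effects. The lower bound on $a$ is driven by supports with small components, so a large component might be recoverable without any strong coefficient. Finally, the results are asymptotic, assume exact M-steps, and use hyperparameters far from the numerical defaults of CKL. We have not studied their finite-sample performance.

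## Appendix

Throughout, $n$ is large, $C$ denotes constants independent of $n$, and $o(1)$ denotes deterministic null sequences, uniform over variables, subsets and iterations. The matrix $H_A$ projects onto the span of the columns of $Z_A$. We use three standard facts (Vershynin, 2018, for the first two; Berman and Plemmons, 1994, for the third).

- **(F1)** For a Gaussian design with $q=o(n)$, $\Sigma_{SS}^{-1/2}\widehat\Sigma\,\Sigma_{SS}^{-1/2}-I\to_p0$ in operator norm.
- **(F2)** Let $(G_i,G_i')$ be at most $n$ independent, centred, jointly Gaussian pairs with variances at most 1. For $0<x\le n$, the sum $\sum_iG_iG_i'$ lies within $C\sqrt{nx}$ of its mean with probability at least $1-2e^{-x}$.
- **(F3)** If $\Gamma$ is symmetric and positive definite with nonpositive off-diagonal entries, then $\Gamma^{-1}$ has nonnegative entries and $(\Gamma^{-1})_{jj}\ge1/\Gamma_{jj}$.

### Proof of Theorem 1

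Dividing $y$ by $\sigma_0$ and $b_\sigma$ by $\sigma_0^2$ rescales $(\theta,s)$ and leaves $u$ unchanged. Changing the sign of a column changes only the sign of its coefficient. So we may assume that $\sigma_0=1$ and that $\theta_0=\sqrt n\beta_0$ is positive on $S$. Put
$$\theta^o=\sqrt n\beta^o,\quad \rho^o=(I-H_S)\epsilon,\quad \zeta=\Theta Z_S'\epsilon,\quad R=nr_n,\quad \bar\omega=h/K,\quad \bar u=K+\log n.$$

Since $1\le\Theta_{jj}\le1/\tau_1$, (C4) gives $\theta_{0j}\ge\ell_j$. Hence $\max(\Lambda^2,q\lambda^2)\le R=o(n)$, and in particular $q=o(R)$ and $\log p=o(n)$. By (C2), $hL+\log n=o(\sqrt K)$. Thus $\bar u\le2K$, $\bar\omega L\to0$, and $e^{-K}$ decays faster than any power of $n$.

With probability tending to one,
$$(1-o(1))\Sigma_{SS}\preceq\widehat\Sigma\preceq(1+o(1))\Sigma_{SS},\qquad \|H_S\epsilon\|^2\le R,\qquad \|\rho^o\|^2=(1+o(1))n,\tag{7}$$
$$\max(|\zeta_j|,|\theta_j^o-\theta_{0j}|)\le(1+o(1))\sqrt{\Theta_{jj}}\,\big(\sqrt{2\log m_j}+\sqrt\lambda\big),\qquad j\in S.\tag{8}$$
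Display (7) follows from (F1) and from Markov's and Chebyshev's inequalities for chi-squared variables. For (8), $\theta^o_S-\theta_{0S}$ is $\mathcal N(0,\widehat\Sigma^{-1})$ given $X$. The vector $\zeta$ is $\mathcal N(0,\Theta)$ in a fixed design, and $\mathcal N(0,\|\epsilon\|^2\Theta/n)$ given $\epsilon$ in a Gaussian design. A union bound applies because $\sum_{j\in S}m_j^{-1}e^{-\lambda/2}\le2e^{-\lambda/2}\to0$.

We work on this event. It gives $\|y\|+\|\theta^o\|\le C\sqrt n$, $\|\theta^o-\theta_0\|\le C\sqrt R$ and $\min_S\theta_j^o\ge\lambda$.

The *restricted algorithm* minimizes (4) only over vectors supported in $S$ and is otherwise unchanged. It depends on the data only through $(Z_S,\epsilon)$. We analyse it first and then show that it coincides with the actual algorithm, as in the primal–dual witness method of Wainwright (2009).

**Lemma 1.** *Let $u$ solve (6) for some $\theta$, some $s>0$ and weights in $[0,\bar\omega]$. Then $u\ge0$. If also $\theta$ is supported in $S$, $\|\theta\|_\infty\le n/2$ and $1/2\le s\le2$, then:*

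*(a) $u_j\le\bar u$ for all $j$;*

*(b) $u_k\le hN_k+o(1)$ for $k\notin S$;*

*(c) $u_j\ge K/2$ whenever $|\theta_j|\ge n^{-2}$;*

*(d) $u_k\ge h-o(1)$ for every neighbour $k$ of such a $j$, provided the weights are computed by (3) from a vector in $[0,\bar u]^p$.*

*Proof.* At a smallest coordinate of $u$, the sum in (6) is nonpositive, so $u\ge0$. At a largest coordinate it is nonnegative, so $u_j\le ne^{K-u_j}$. This gives (a).

For $k\notin S$ the right side of (6) vanishes, so $u_k\le\bar\omega\sum_{l\sim k}u_l\le\bar\omega L\bar u$. Applying this bound to the neighbours outside $S$, and (a) to those inside,
$$u_k\le\bar\omega N_k\bar u+(\bar\omega L)^2\bar u\le hN_k+\{hL\log n+2(hL)^2\}/K.$$
This gives (b).

The left side of (6) is at most $(1+\bar\omega L)\bar u\le4K$. If $|\theta_j|\ge n^{-2}$, it follows that $u_j\ge K-\log(8Kn^2)$, which gives (c).

In (d), all weights are at least $\bar\omega(1-4/K)$. Equation (6) at $k$ gives $(1+\bar\omega L)u_k\ge\omega_{jk}u_j$. Therefore
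$$u_k\ge h-h\{4+\log(8Kn^2)+hL\}/K=h-o(1).\qquad\square$$

**Lemma 2.** *(a) Let $\theta$ minimize the objective in (4) over vectors supported in $S$, with penalties $0\le\xi_j\le\kappa\Lambda$ for some $\kappa\ge1/2$. Then*
$$\|\theta-\theta^o\|\le C\min(\|\xi_S\|,\kappa\sqrt R),\qquad \sum_j\xi_j|\theta_j|\le C\kappa\sqrt{nR}.$$

*(b) The restricted algorithm has $1-o(1)\le s_0\le C$. For all $t\ge1$ it has $s_t=1+o(1)$ and $\|\theta^{(t)}-\theta^o\|\le C\sqrt R$. The last two statements also hold at each of its fixed points.*

*Proof.* (a) Put $d=\theta_S^o-\theta_S$ and $c=Z_S'(y-Z\theta)=\widehat\Sigma d$. The optimality conditions are $|c_j|\le\xi_j$ and $c_j\theta_j=\xi_j|\theta_j|$. The first gives $\|d\|\le C\|\xi_S\|$, and the second gives $c_jd_j\le c_j\theta_j^o$.

Let $B=\{j:\theta_{0j}>\Lambda\}$. Then $|B|\Lambda^2\le R$ and $\|\theta^o_{S\setminus B}\|\le C\sqrt R$. Hence
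$$d'\widehat\Sigma d=c'd\le\kappa\Lambda\sqrt{|B|}\,\|d\|+\|c\|\,\|\theta^o_{S\setminus B}\|\le C\kappa\sqrt R\,\|d\|.$$
So $\|d\|\le C\kappa\sqrt R$, and $\sum_j\xi_j|\theta_j|=c'\theta_S\le c'\theta_S^o\le C\kappa\sqrt{nR}$.

(b) Every vector supported in $S$ has $\|y-Z\theta\|^2=\|\rho^o\|^2+\|Z(\theta-\theta^o)\|^2$. With (7), this gives the bounds on $s_0$ and shows that $s_t\ge1-o(1)$. Since $u\ge0$, part (a) applies with $\kappa=s_{t-1}$. The last term of (5) is at most $(s_t/s_{t-1})\sum_j\xi_j^{(t)}|\theta_j^{(t)}|$, so
$$s_t^2\le1+o(1)+Cr_ns_{t-1}^2+C\sqrt{r_n}\,s_t.$$
The claims follow by induction, and for a fixed point by setting $s_t=s_{t-1}$. $\square$

In particular, Lemma 1 applies at every restricted iteration and at every restricted fixed point. The next lemma shows that the algorithm cannot stall at a proper subset of $S$. A direct union bound over all $2^q$ subsets would be too costly, so we count subsets by their boundaries, in the manner of Peierls (1936).

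**Lemma 3.** *With probability tending to one, for every proper subset $A$ of $S$ there is a $j\in S\setminus A$ whose score $c_j=z_j'(I-H_A)y$ satisfies one of the following:*

- *$|c_j|>(1+\eta/4)\Lambda$;*
- *$j$ has a neighbour in $A$ and $|c_j|>(1+\eta/4)\lambda$.*

*Proof.* Call $A$ a *trap* if there is no such $j$. Let $D=S\setminus A$ and $c=(c_j)_{j\in D}$. Let $F$ consist of the vertices of $D$ that are roots or have a forest neighbour in $A$. The set $F$ is nonempty, as one sees by following the path from a vertex of $D$ to its root. At a trap,
$$|c_j|\le(1+\eta/4)\Lambda\quad(j\in D),\qquad |c_j|\le(1+\eta/4)\ell_j\quad(j\in F).\tag{9}$$
The least squares fit on $A$ then solves the restricted problem with penalties $0$ on $A$ and $2\Lambda$ on $D$. Lemma 2(a) gives $\|\theta_D^o\|\le C\sqrt R$, so at a trap
$$\|\theta_{0D}\|\le C\sqrt R.\tag{10}$$

*Step 1: decomposition of the scores.* Put
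$$M=(\Theta_{DD})^{-1}=\Sigma_{DD}-\Sigma_{DA}\Sigma_{AA}^{-1}\Sigma_{AD},\qquad W=Z_D-Z_A\Sigma_{AA}^{-1}\Sigma_{AD}.$$
Block inversion gives $W'\epsilon=M\zeta_D$. Let $\phi=1$ for a fixed design and $\phi=1-|A|/n$ for a Gaussian design. Since $c=W'(I-H_A)(W\theta_{0D}+\epsilon)$, we have
$$c=M\vartheta+\psi,\qquad \vartheta=\phi\theta_{0D}+\zeta_D,\qquad \psi=\{W'(I-H_A)W-\phi M\}\theta_{0D}-W'H_A\epsilon.$$

*Step 2: a trap forces a large remainder.* For each $A$ we construct a deterministic vector $v$ such that $\|v\|\le(\tau_2/\tau_1)\sqrt{|F|}$ and, if $A$ is a trap,
$$v'\psi\le-\eta\lambda|F|/2.\tag{11}$$

Under (C4)(i), display (8) gives $\vartheta_j\ge(1+3\eta/4)(\Theta_{jj}\ell_j+3\pi_j\Lambda)$. Let $Q$ be the Laplacian on $S$ with weights $\max(\Theta_{jl},0)$ for $j\ne l$, so that $Q_{jj}=\pi_j$. Put $\Gamma=(\Theta+Q)_{DD}$; this is the diagonal compensation of Axelsson and Kolotilina (1994). Then $\Gamma\succeq I/\tau_2$, and its off-diagonal entries are nonpositive. Moreover,
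$$\Gamma c=(\vartheta+Q_{DD}c)+\Theta_{DD}\psi.$$
By (9), $|(Q_{DD}c)_j|\le2\pi_j(1+\eta/4)\Lambda$. Hence $(\vartheta+Q_{DD}c)_j\ge(1+3\eta/4)\Gamma_{jj}\ell_j>0$ for every $j\in D$. By (F3),
$$c_j\ge(1+3\eta/4)\ell_j+(\Gamma^{-1}\Theta_{DD}\psi)_j.$$
Summing over $F$ and using (9) gives (11) with $v=\Theta_{DD}\Gamma^{-1}\mathbf 1_F$.

Under (C4)(ii), $F=D$ and $\vartheta_j\ge(1+3\eta/4)\Lambda/\tau_1$. Take $v=\Theta_{DD}\mathbf 1$. Then
$$\mathbf 1'\vartheta+v'\psi=v'c\le\|v\|\|c\|\le(1+\eta/4)\Lambda|D|/\tau_1,$$
which again gives (11).

In a fixed design, $H_AW=0$ and $W'W=M$. So $\psi=0$ and there are no traps.

*Step 3: Gaussian designs.* The rows of $W$ are independent $\mathcal N(0,M/n)$ and independent of $(Z_A,\epsilon)$, and $\|M\|\le\tau_2$. Condition on $(Z_A,\epsilon)$. After a rotation, $v'W'(I-H_A)W\theta_{0D}$ is a sum of $n-|A|$ independent products of Gaussian variables, and its mean is $\phi v'M\theta_{0D}$. The variable $v'W'H_A\epsilon$ is centred Gaussian with variance $v'Mv\|H_A\epsilon\|^2/n$. By (F2), for $0<x\le n$,
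$$|v'\psi|\le C\|v\|(\|\theta_{0D}\|+\|H_A\epsilon\|)\sqrt{x/n}\tag{12}$$
with probability at least $1-4e^{-x}$.

Suppose we know $F$ and, for each $j\in F$, which of its forest neighbours lie in $A$. Then we know which roots lie in $D$ and which forest edges join $A$ to $D$, and this determines $A$. So at most $(q2^\Delta)^f$ sets $A$ have $|F|=f$.

Take $x=\min\{n,|F|(\Delta+2\log n)\}$. The probability that (12) fails for some $A$ is at most
$$4\cdot2^qe^{-n}+4\sum_{f\ge1}(q/n^2)^f\to0.$$
At a trap, (7), (10), (12) and (C5) would give
$$|v'\psi|\le C|F|\sqrt{r_n(\Delta+\log n)}=o(\lambda|F|),$$
which contradicts (11). $\square$

From now on we also work on the event of Lemma 3, which depends only on $(Z_S,\epsilon)$.

**Lemma 4.** *The restricted algorithm has exactly one fixed point and converges to it. There is a deterministic $T_n=O(R/\lambda^2)$ such that $\|\theta^{(t)}-\theta^o\|\le e^{-K/3}$ for all $t\ge T_n$.*

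*Proof. Step 1: progress.* As in the analysis of greedy regression (Zhang, 2009), we track $\mathrm{RSS}_t=\|y-Z\theta^{(t)}\|^2$. For $t\ge1$, let $A_t=\{j:|\theta_j^{(t)}|\ge n^{-2}\}$.

Suppose $A=A_t\ne S$, and take $j$ from Lemma 3. By Lemmas 1 and 2, $\xi_j^{(t+1)}\le(1+o(1))\Lambda$. If $j$ has a neighbour in $A$, then $\xi_j^{(t+1)}\le(1+o(1))\lambda$, with or without the floor. In either case $|c_j|-\xi_j^{(t+1)}\ge2x$, where $x=\eta\lambda/16$.

Compare $\theta^{(t+1)}$ with the vector that equals $x\operatorname{sign}(c_j)$ at $j$, vanishes outside $A\cup\{j\}$, and is fitted by least squares on $A$. Its coordinates on $A$ have $\ell_1$ norm at most $Cn$ and carry penalties at most $2\Lambda e^{-K/2}$, so they contribute $o(1)$ to the penalty term. Since $\|z_j\|^2\le2$,
$$\tfrac12\mathrm{RSS}_{t+1}\le\tfrac12\|(I-H_A)y\|^2-x\big(|c_j|-\xi_j^{(t+1)}\big)+x^2+o(1)\le\tfrac12\|(I-H_A)y\|^2-x^2+o(1).$$
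The coordinates of $\theta^{(t)}$ outside $A$ are smaller than $n^{-2}$, so $\mathrm{RSS}_t^{1/2}\ge\|(I-H_A)y\|-Cn^{-3/2}$. It follows that
$$A_t\ne S\quad\Longrightarrow\quad\mathrm{RSS}_{t+1}\le\mathrm{RSS}_t-x^2.$$
By Lemma 2, $0\le\mathrm{RSS}_t-\|\rho^o\|^2\le CR$. Hence $A_{t_0}=S$ for some $t_0\le CR/\lambda^2$. The same implication shows that every fixed point has $\min_S|\theta_j|\ge n^{-2}$.

*Step 2: invariance.* By Step 1 and Lemma 1, the pair $(s_{t_0},u^{(t_0)})$ and the pair $(s,u)$ of every fixed point lie in
$$\mathcal K=\{(s,u):\ 1/2\le s\le2,\ u\in[0,\bar u]^p,\ u_j\ge K/2\text{ for }j\in S\}.$$
Consider one plain restricted iteration from $(s,u)\in\mathcal K$, with output $(\theta,s^+,u^+)$. Lemma 2(a) gives
$$\|\theta-\theta^o\|\le C\sqrt q\,\Lambda e^{-K/2}\le e^{-K/3},$$
so $\min_S\theta_j\ge1$. As in Lemma 2(b), $s^+=1+o(1)$, and Lemma 1 gives $(s^+,u^+)\in\mathcal K$. The floor never acts on $S$ after time $t_0$ or at a fixed point, so this covers both algorithms. The bound for $t\ge T_n$ follows.

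*Step 3: contraction.* Give $\mathcal K$ the norm $|s|+\|u\|_\infty$. Since $\theta_S$ is positive, $\theta_S=\theta^o_S-\widehat\Sigma^{-1}\xi_S$ with $\xi_j=s\Lambda e^{-u_j}$. Write (5) as $(s^+)^2=B_0+B_1s^+$, where $B_0\ge1/2$ and $B_1\ge0$. As functions on $\mathcal K$, each of $\xi_S$, $\theta$, $B_0$ and $B_1$ has Lipschitz constant at most $n^Ce^{-K/2}$. So $s^+$ and $\log(\theta_j/s^+)$, $j\in S$, have Lipschitz constants $o(1)$.

Mark a second input and its output by tildes, and let $j$ maximize $d_j=u_j^+-\tilde u_j^+$. Subtracting the two versions of (6),
$$d_j+\sum_{k\sim j}\omega_{jk}(d_j-d_k)+\sum_{k\sim j}(\omega_{jk}-\tilde\omega_{jk})(\tilde u_j^+-\tilde u_k^+)=e^{K-u_j^+}\frac{\theta_j}{s^+}-e^{K-\tilde u_j^+}\frac{\tilde\theta_j}{\tilde s^+}.$$
If the right side is positive, then $j\in S$ and $d_j<\log(\theta_j/s^+)-\log(\tilde\theta_j/\tilde s^+)$. Otherwise, since the first sum is nonnegative, (3) gives
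$$d_j\le L\bar u\max_{k\sim j}|\omega_{jk}-\tilde\omega_{jk}|\le4\bar\omega L\bar u^2K^{-3}\|u-\tilde u\|_\infty.$$
Exchanging the two inputs bounds $-\min_jd_j$ in the same way. So the iteration has Lipschitz constant $o(1)$ on $\mathcal K$, and Banach's fixed point theorem completes the proof. $\square$

**Lemma 5.** *With probability tending to one, the restricted residuals $\rho^{(t)}=y-Z\theta^{(t)}$ satisfy*
$$|z_k'\rho^{(t)}|\le\xi_k^{(t)}/(1+\eta/2)\qquad\text{for all }k\notin S\text{ and }t\ge1.$$

*Proof.* Write $z_k=Z_S\Theta\Sigma_{Sk}+w_k$. Optimality on $S$ gives $\|Z_S'\rho^{(t)}\|_\infty\le s_{t-1}\Lambda$, so
$$|z_k'\rho^{(t)}|\le s_{t-1}\delta_k\Lambda+|w_k'\rho^o|+|w_k'(\rho^{(t)}-\rho^o)|.\tag{13}$$
In a fixed design, $w_k=(I-H_S)z_k$. The last term vanishes, and $w_k'\rho^o$ is centred Gaussian with variance at most 1. In a Gaussian design, $w_k$ is independent of $(Z_S,\epsilon)$ and has independent centred Gaussian entries of variance at most $1/n$. There we condition on $(Z_S,\epsilon)$, which fixes all restricted iterates.

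The absolute value of a standard normal variable exceeds $\sqrt{2\log m_k}$ with probability $o(1/m_k)$, and $\sum_{k\notin S}1/m_k\le2$. So in both designs, with probability tending to one, $|w_k'\rho^o|\le(1+o(1))\sqrt{2\log m_k}$ for all $k\notin S$.

It remains to bound the last term of (13) in a Gaussian design. By Lemma 2(b), it is the absolute value of a centred Gaussian variable with variance at most $Cr_n$. By a union bound and (C5), with probability tending to one it is at most $C\sqrt{r_n\log(nm_k)}=o(\sqrt{\log m_k})$ for all $k$ and all $t\le n$. For $t>n\ge T_n$, it is at most $C\|w_k\|e^{-K/3}$ by Lemma 4. Also $\max_k\|w_k\|\le2$ with probability tending to one, by (F2) and $\log p=o(n)$.

Since $s_{t-1}\ge1-o(1)$, (C3) now bounds (13) by $(1+o(1))s_{t-1}\ell_k/(1+\eta)$. Lemma 1(b), together with the floor if it is used, gives $\xi_k^{(t)}\ge(1-o(1))s_{t-1}\ell_k$. $\square$

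*Proof of Theorem 1.* By Lemma 5, each restricted iterate satisfies the optimality conditions of the unrestricted problem (4), strictly so outside $S$. All minimizers of (4) have the same residual, so they all vanish outside $S$. Since $Z_S$ has full column rank, the minimizer is unique. By induction, the restricted and unrestricted algorithms coincide.

Lemma 4 gives convergence and, because $\min_S\theta_j^o\ge\lambda$, part (a). The inequalities of Lemma 5 pass to the limit, so the limit is a fixed point of the unrestricted algorithm.

For (b), Lemma 2 gives $\bar n\widehat\sigma^2/n=\widehat s^{\,2}=1+o(1)$. Given $X$, the variable $(\gamma_n'\widehat\Sigma^{-1}\gamma_n)^{-1/2}\gamma_n'(\theta_S^o-\theta_{0S})$ is exactly standard normal. Replacing $\theta^o$ by $\widehat\theta$ changes it by at most $Ce^{-K/3}$.

For (c), a fixed point supported in $S$ is also a restricted fixed point, so it is unique by Lemma 4.

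Finally, consider the plain algorithm. The restricted iteration is continuous, and by Lemma 1 it maps a neighbourhood of the limit into $\mathcal K$. By contraction, restricted iterates from any sufficiently close starting point stay close to the limit and converge to it. The strict optimality conditions outside $S$ persist near the limit, so these are true EM iterates, along which $\Psi$ does not increase. Hence $\Psi$ at the starting point is at least its value at the limit. $\square$

### Proof of Theorem 2

The lower bound uses a familiar exchange argument; compare Gao and Stoev (2020).

**Lemma 6.** *Take a Gaussian design with $\Sigma=I$, $\sigma_0=1$ and $\log p=o(n)$. Let $\theta^*$ be a known vector that vanishes on $J\subset V$, where $|J|\to\infty$. Let $1\le k\le|J|/2$, put $x^*=\sqrt{2\log|J|}+\sqrt{2\log k}$, and let $0<x\le(1-\eta)x^*$. Draw $B$ uniformly from the $k$-subsets of $J$ and set $\theta_0=\theta^*+x\mathbf 1_B$. Then every estimator of $B$ is correct with probability tending to zero.*

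*Proof.* The probability of being correct is largest for the estimator that minimizes the residual sum of squares over the candidate sets. Let $j\in B$ minimize $z_j'\epsilon$, and let $l\in J\setminus B$ maximize $z_l'\epsilon$. Given $\epsilon$ and $B$, the scores $z_i'\epsilon$ are independent $\mathcal N(0,\|\epsilon\|^2/n)$. The maximum of $N$ independent standard normal variables is $\sqrt{2\log N}+O_p(1)$, so $(z_l-z_j)'\epsilon=(1+o_p(1))x^*$. By (F2) and a union bound over pairs, $\|z_j-z_l\|^2=2+o_p(1)$.

Exchanging $j$ for $l$ changes the residual sum of squares by
$$\|\epsilon+x(z_j-z_l)\|^2-\|\epsilon\|^2=2x\{x-x^*+o_p(x^*)\}.$$
This is negative with probability tending to one, and then $B$ is not a minimizer. $\square$

*Proof of Theorem 2.* (a) Take a spanning tree of each component of $S$, rooted at its largest coefficient in absolute value. Then $\Delta\le\min(q,L)$, $|\partial S|\le m^*$, $\delta_k=\pi_j=0$, $\Theta_{jj}=1$ and $r_n\le4\bar r_n$. Since $(1+\eta/3)^2\le1+\eta$, conditions (C1)–(C5) hold with $m=m^*$ and with $\eta/3$ in place of $\eta$.

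(b) If $a\le(1-\eta)a^*$, apply Lemma 6 with $\theta^*=0$, $J=V$, $k=g$ and $x=a$. All the resulting vectors $\theta_0/\sqrt n$ lie in $\mathcal B(a,b)$.

Now let $b\le(1-\eta)b^*$, and take an admissible $S^*$ with $|\partial S^*|=m^*$. Concatenate depth-first walks of spanning trees of its components. The resulting sequence has fewer than $2q$ terms, so it splits into at most six consecutive blocks of length at most $\lfloor q/2\rfloor$. The vertex set of each block has at most $g$ components, and the boundaries of these sets cover $\partial S^*$. So one of them, $S_1$, has $|\partial S_1|\ge m^*/6$.

Let $\theta^*$ equal $a$ at one vertex of each component of $S_1$, $b$ on the rest of $S_1$, and zero elsewhere. Take $J=\partial S_1$, $k=\lceil q/20\rceil$ and $x=b$. For large $n$ we have $k\le\min(q,|J|)/2$ and $x^*\ge b^*-O(1)$. Adding vertices of $J$ to $S_1$ creates no new component, and $\|\theta_0\|^2\le ga^2+qb^2\le n\bar r_n$. So every $\theta_0/\sqrt n$ lies in $\mathcal B(a,b)$, and Lemma 6 applies with $\eta/2$ in place of $\eta$. $\square$

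### Proof of Proposition 1

(a) Root the subtree at its large coefficient, and take $m=3q$ and $\eta=0.02$. Then $g=1$, $\Delta\le3$, $N_k\le1$, $h\le\log n$ and $r_n=O(n^{-0.1}\log n)$. Conditions (C1)–(C5) hold because $1.02\sqrt2<1.5$, $1.02\times1.5<2$ and $1.02(1.5+\sqrt2)<3$.

(b) Apply Lemma 6 with $\theta^*$ carrying the large coefficient, $J$ the set of all other vertices, $k=q-1$ and $x=3\sqrt{\log q}$. An equivariant selector has the same probability of success for every $B$, so this probability tends to zero.

(c) Let $k$ be the isolated vertex that maximizes $|z_k'\rho^o|$. Given $(Z_S,\epsilon)$, the scores $z_i'\rho^o$ of the isolated vertices are independent $\mathcal N(0,\|\rho^o\|^2/n)$. They are also independent of the projections $H_Sz_i$. So, with probability tending to one,
$$|z_k'\rho^o|\ge1.3\sqrt q,\qquad\|H_Sz_k\|^2\le2q/n,\qquad\|z_k\|^2\le2,\qquad\|H_Sy\|^2\le Cq\log n.$$

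On this event, suppose that a global minimizer $(\check\theta,\check\sigma,\check u)$ of (1) has support $S$. Put $\check\rho=y-Z\check\theta$. With $\sigma$ held at $\check\sigma$, the pair $(\check\theta,\check u)$ minimizes
$$\tfrac12\|y-Z\theta\|^2+\sum_j\big(\kappa_1e^{-u_j}|\theta_j|+\kappa_2u_j^2\big)+P(u)$$
for some $\kappa_1,\kappa_2>0$. The graph term $P$ is nonnegative, vanishes at $u=0$ and does not involve $u_k$. Define $\varphi(x)=\min_{w\in\mathbb R}(\kappa_1e^{-w}x+\kappa_2w^2)$ for $x\ge0$. This function is nonnegative and nondecreasing.

Comparison with $(\theta,u)=(0,0)$ gives
$$\tfrac12\|H_S\check\rho\|^2+\sum_j\varphi(|\check\theta_j|)\le\tfrac12\|H_Sy\|^2\le Cq\log n.\tag{14}$$
Since $\check\rho=\rho^o+H_S\check\rho$, it follows that
$$|z_k'\check\rho|\ge1.3\sqrt q-C\sqrt q\,\sqrt{q\log n/n}\ge\sqrt q.$$

Next compare with the point obtained by setting $\theta_k=\operatorname{sign}(z_k'\check\rho)$ and optimizing over $u_k$. This gives $\varphi(1)\ge|z_k'\check\rho|-\|z_k\|^2/2\ge\sqrt q-1$. By (14), at most $C\sqrt q\log n=o(q)$ coordinates have $|\check\theta_j|\ge1$.

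Selection consistency would therefore force $q^{-1}\sum_{j\in S}P(|\check\theta_j|\ge1)\to0$. But $\min_S\theta_{0j}\to\infty$, so asymptotic normality along every sequence of coordinate vectors would force $\min_{j\in S}P(|\check\theta_j|\ge1)\to1$. The two properties cannot both hold. $\square$
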